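# Matching Pursuit With Haar Footprints: Optimal Convergence Exponents Without Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wavelet footprints describe discontinuities compactly, and matching pursuit finds them when the discontinuities are far apart. Without separation, the dictionary is almost perfectly coherent, and general theory guarantees only an error of order $m^{-0.182}$ after $m$ iterations. We determine the true convergence exponents for piecewise constant (Haar) footprints. At any fixed depth, pursuit stopped at a threshold solves the basis pursuit denoising problem, up to a polylogarithmic factor in the penalty. Its error is $O(m^{-1/2}\log^4 m)$ times the $\ell_1$ norm of the signal's footprint coefficients. The exponent $1/2$ is sharp, already for two discontinuities. When footprints of all depths are available, the same algorithm attains every polynomial rate of best piecewise constant approximation with free knots. The constants do not depend on the signal length or on the spacing of the discontinuities. As applications, we obtain near-minimax denoising of signals with a known bound on their variation, and the worst-case convergence exponent of least-squares boosting with stumps, in one variable or on a full grid.**

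***Index Terms*—Basis pursuit, boosting, denoising, matching pursuit, nonlinear approximation, wavelets.**

## I. INTRODUCTION

A dictionary is useful only together with an algorithm that finds short expansions in it. Dragotti and Vetterli [1] introduced footprints to collect the wavelet coefficients of a discontinuity into a few atoms, and proposed matching pursuit [2] to find them. They proved that one iteration per discontinuity suffices when the discontinuities are well separated. For exactly piecewise polynomial signals, they also gave an exact method that first locates the discontinuities. Their denoising method, however, runs matching pursuit on signals to which neither guarantee applies.

General theory offers little in this situation. For a signal with bounded $\ell_1$ coefficients, DeVore and Temlyakov [3] proved the error bound $m^{-1/6}$. Sil'nichenko [4] raised the exponent to about $0.182$, and Klusowski and Siegel [5] showed that this is optimal over all dictionaries. The rate $m^{-1/2}$ is available for orthogonal and relaxed variants of the algorithm [3], [6]. Better bounds for plain pursuit are known under incoherence [7], [8], but neighboring footprints have correlation tending to one.

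In this paper, we analyze plain matching pursuit with Haar footprints on arbitrary signals. At fixed depth, it is as good as basis pursuit [9] up to logarithms, and its worst-case exponent is exactly $1/2$ (Theorem 1). If it may also choose the depth, this ceiling disappears and every polynomial rate of best approximation is attained (Theorem 2). At full depth, the algorithm is least-squares boosting with decision stumps [10], so the first result also applies to that method.

Our starting point is a known concavity property: the best single split of a piecewise constant signal lies at a true discontinuity [11]. This is an instance of Tropp's exact recovery condition [12] holding for every support; see also [13]. The closest earlier result is due to Hastie *et al.* [14], who showed that, for step functions, pursuit with *infinitesimal* steps follows the basis pursuit path. Full steps overshoot and create discontinuities that later steps must repair. Controlling this feedback is the main task here. We use taut strings [15] and exponential weights in the manner of Agmon [16] as tools in the analysis.

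Section II describes the dictionaries and two properties of a pursuit step. The convergence theorems are in Section III, and Section IV treats denoising and boosting. Section V concludes, and the longer proofs are collected in the Appendices.

## II. FOOTPRINT DICTIONARIES

### A. Preliminaries

Signals are real vectors indexed by $[0,N)$, with Euclidean norm $\|\cdot\|$ and variation $\mathrm{TV}(x)=\sum_k|x[k]-x[k-1]|$. The letter $C$ denotes absolute constants that may change from line to line.

For an integer interval $I=[a,b)$, let $\Pi_I$ be the orthogonal projection onto signals supported in $I$ with zero mean. A location $k$ is *inside* $I$ if $a<k<b$. For such $k$, define the unit vector

$$f_{I,k}=\frac{\Pi_I\mathbf 1_{[a,k)}}{w_I(k)},\qquad w_I(t)=\sqrt{\frac{(t-a)(b-t)}{b-a}}.$$

If $d$ is the distance from $k$ to the nearer end of $I$, then $d/2\le w_I(k)^2\le d$.

*1) Fixed Depth:* Divide $[0,N)$ into blocks of length $n\ge2$. The dictionary $\mathcal D_n$ contains $f_k=f_{I,k}$ for every block $I$ and every $k$ inside it. For $n=2^J$, these are, up to sign, the depth-$J$ Haar footprints of [1]. They form a basis for the signals with zero mean on each block. For $g=\sum_k g_kf_k$, put

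$$\|g\|_{\mathcal A}=\sum_k|g_k|.$$

Since $|g_k|=w_I(k)\,|g[k]-g[k-1]|$, we have $\|g\|_{\mathcal A}\le\frac12\sqrt n\,\mathrm{TV}(g)$.

*2) All Depths:* Let $N$ be a power of two. The dictionary $\mathcal D_*$ contains $f_{I,k}$ for every dyadic interval $I$ and every $k$ inside it. These are the sub-footprints of [1]. They include the Haar wavelets $\psi_I$ and span the signals of zero mean.

Scaling coefficients are removed first, so we assume that the signal $x$ lies in the span of the dictionary $\mathcal D$. Let $\lambda(r)=\max_{f\in\mathcal D}|\langle r,f\rangle|$. Matching pursuit starts from $r_0=x$ and sets

$$\lambda_m=\lambda(r_m),\qquad r_{m+1}=r_m-\lambda_m\phi_m,$$

where $\phi_m\in\pm\mathcal D$ satisfies $\langle r_m,\phi_m\rangle=\lambda_m$. Ties are broken arbitrarily. Each step removes the energy $\lambda_m^2$.

### B. The Selected Footprint

*Lemma 1:* Let $Q=[a,b)$ be a subinterval of the support $I$ of an atom.

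(a) $|\langle\Pi_Qr,f_{I,l}\rangle|\le2\lambda(r)$ for all $r$ and all $l$ inside $I$.

(b) If $\phi=\pm f_{I,k}$ and $\langle r,\phi\rangle=\lambda(r)$, then

$$\langle\Pi_Qr,\phi\rangle\ge\tfrac1{23}\,\lambda(r)\,\|\Pi_Q\phi\|^4. \tag{1}$$

*Proof:* Both claims are trivial unless the location is inside $Q$. Take $I=[0,n)$, $w=w_I$, $\lambda=\lambda(r)$, and $F(l)=\sum_{0\le i<l}(\Pi_Ir)[i]$. Then

$$|F(l)|\le\lambda w(l),\qquad 0\le l\le n. \tag{2}$$

Let a bar denote affine interpolation between $a$ and $b$. For $l$ inside $Q$,

$$\langle\Pi_Qr,f_{I,l}\rangle=\frac{F(l)-\bar F(l)}{w(l)},\qquad \|\Pi_Qf_{I,l}\|=\frac{w_Q(l)}{w(l)}. \tag{3}$$

Concavity gives $|\bar F|\le\lambda\bar w\le\lambda w$ on $[a,b]$, which proves (a).

For (b), we may assume $F(k)=\lambda w(k)$. Put $h=w_Q(k)^2$, so that $h\le\min(k-a,\,b-k,\,w(k)^2)$. Since $|(w^2)'|\le1$, we have $w^2\le2w(k)^2$ on $[k-h,k+h]$. Using $w''=-1/(4w^3)$, we obtain

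$$w(k)-\bar w(k)\ge w(k)-\frac{w(k-h)+w(k+h)}2\ge\frac{h^2}{23\,w(k)^3}.$$

Substitution in (3) gives (1). ∎

### C. Localization Across Scales

We split each signal into orthogonal components $r^i$, indexed by the vertices of a tree, and assign a *center* $c(f)$ to each atom. For both dictionaries, and all $r$ in their span, we verify that

$$\sum_{i:\ \mathrm{dist}(i,c(f))=j}|\langle r^i,f^i\rangle|\le C2^{-j/2}\lambda(r),\qquad j\ge0. \tag{4}$$

*1) Fixed Depth:* Cut each block at the points whose distance to its nearer end is one of $1,2,4,\dots$ and is at most $n/3$. Call the resulting intervals *zones*. Number the zones of all blocks from left to right, so that they form a path. The components are the restrictions to zones, and $c(f_k)$ is the zone containing sample $k$.

That zone has length comparable to $w_I(k)^2$. Moreover, by (2),

$$\Big|\sum_{i\in Q}r[i]\Big|\le C\lambda(r)\sqrt{|A|}\quad\text{for every interval $Q$ in a zone $A$.} \tag{5}$$

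By symmetry, consider $I=[0,n)$ and $k\le n/2$. Let $A\subseteq I$ be a zone at distance $j$ from the center. To the left of $k$, we have $|f_k|\le Ck^{-1/2}$ and $|A|\le C2^{-j}k$. To the right, $|f_k|\le C\sqrt k/n$ and $2^j\le Cn^2/(k|A|)$. In both cases $\sqrt{|A|}\max_A|f_k|\le C2^{-j/2}$. Since $f_k$ has at most two constant pieces on $A$, (5) gives (4).

*2) All Depths:* Use the Haar components, indexed by the tree of dyadic intervals of length at least two. Let $d$ be the distance from $k$ to the nearer end of $I$. The center of $f_{I,k}$ is the dyadic interval containing sample $k$ whose length lies in $(d,2d]$. By (3), the Haar coefficient of $f_{I,k}$ at $I'$ vanishes unless $I'\subseteq I$ contains sample $k$, and it is bounded by

$$C\min\big(\sqrt{d/|I'|},\sqrt{|I'|/d}\big).$$

Every Haar coefficient of $r$ is at most $\lambda(r)$ in magnitude, so (4) follows.

For positive weights $\omega_i$, write $\langle r,v\rangle_\omega=\sum_i\omega_i\langle r^i,v^i\rangle$ and $\omega(\pm f)=\omega_{c(f)}$. Fix $\varepsilon=10^{-3}$ and $\kappa=1-3\varepsilon$.

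*Lemma 2:* There is an absolute $\gamma\in(0,1)$ with the following property. If the weights of adjacent vertices have ratios in $[\gamma,1/\gamma]$, then

$$|\langle r,f\rangle_\omega-\omega(f)\langle r,f\rangle|\le\varepsilon\,\omega(f)\lambda(r), \tag{6}$$

$$\|r_m\|_\omega^2-\|r_{m+1}\|_\omega^2\ge\kappa\,\omega(\phi_m)\lambda_m^2. \tag{7}$$

*Proof:* By (4), the left side of (6) is at most $C\omega(f)\lambda(r)\sum_j(\gamma^{-j}-1)2^{-j/2}$. The sum tends to zero as $\gamma\to1$. Taking $r=f$ in (6) gives $\|f\|_\omega^2\le(1+\varepsilon)\omega(f)$. Now expand $\|r_m-\lambda_m\phi_m\|_\omega^2$ to obtain (7). ∎

## III. REPRESENTATION ALGORITHMS

### A. Pursuit at Fixed Depth

Basis pursuit denoising minimizes $\|x-g\|^2$ plus a multiple of $\|g\|_{\mathcal A}$. The next result compares matching pursuit with every competitor $g$.

*Theorem 1:* Run matching pursuit with $\mathcal D_n$, and let $x$ and $g$ be any signals in its span. For $T>0$, let $M$ be the first index with $\lambda_M\le T$. Then

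$$\|r_M\|^2+\frac T2\sum_{m<M}\lambda_m\le\|x-g\|^2+CT\|g\|_{\mathcal A}\log^4\!\Big(2+\frac{\|g\|_{\mathcal A}}T\Big). \tag{8}$$

Moreover, for every $m\ge1$,

$$\|r_m\|^2\le\|x-g\|^2+C\|g\|_{\mathcal A}^2\,\frac{\log^8(m+2)}m. \tag{9}$$

*Proof:* See Appendix A. ∎

Since $\|x-r_M\|_{\mathcal A}\le\sum_{m<M}\lambda_m$, (8) controls both the error and the $\ell_1$ norm of the computed expansion. Inequality (9) is, apart from the logarithm, the guarantee proved in [6] for orthogonal and relaxed pursuit. Its exponent cannot be improved.

*Proposition 1:* If $n$ is a power of two and $1\le m\le n/8$, there is a signal $x$ made of two footprints for which $\|r_m\|^2\ge\|x\|_{\mathcal A}^2/(28m)$.

*Proof:* Choose a power of two $q\in[2m,4m]$. Let $k=n/2$, $l=k+n/(2q)$, and $x=f_k-f_l$. Then $\rho=\langle f_k,f_l\rangle$ satisfies $\rho^2=(q-1)/(q+1)$.

By (1), a location inside an interval where the residual is constant is never selected. The pursuit therefore alternates between $f_k$ and $f_l$, and

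$$\|r_m\|^2=(1-\rho^2)\rho^{2(m-1)}\ge\frac{2}{5em}\ge\frac1{7m}.$$

Finally, $\|x\|_{\mathcal A}=2$. ∎

### B. Pursuit Over All Depths

In [1], the depth is chosen from the distances between previously estimated discontinuities. We show that the greedy rule can be left to make this choice. Let $E_K(x)$ be the distance from $x$ to the piecewise constant signals with at most $K$ pieces, with arbitrary knots.

*Theorem 2:* For every integer $R\ge1$, there is a constant $C_R$ such that matching pursuit with $\mathcal D_*$ satisfies

$$\|r_m\|^2\le C2^{-R}\|x\|^2+C_RE_K(x)^2\qquad\text{whenever } m\ge CR^3K, \tag{10}$$

for all $K\ge1$ and all signals $x$ of zero mean. Consequently, for every $s>0$,

$$\sup_{m\ge1}m^s\|r_m\|\le C(s)\,\sup_{K\ge1}K^sE_K(x), \tag{11}$$

where $C(s)$ depends only on $s$.

*Proof:* See Appendix B. ∎

Each step adds at most three discontinuities, so $E_{3m+1}(x)\le\|r_m\|$. Pursuit and best approximation therefore have exactly the same polynomial rates. Haar thresholding is known to have these rates as well [17], but the property is not inherited by larger dictionaries in general. Adding one vector to an orthonormal basis can slow matching pursuit to $m^{-1/2}$ on a two-term signal [3].

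For example, $E_K(x)\le\sqrt N\,\mathrm{TV}(x)/K$. The root-mean-square error is thus $O(\mathrm{TV}(x)/m)$ with all depths, whereas at full depth the exponent is $1/2$.

## IV. APPLICATIONS

### A. Denoising

We observe $y=x+\xi$, where $\xi$ is white Gaussian noise of variance $\sigma^2$. Here $x$ may have any mean. Remove the mean of $y$, run matching pursuit with $\mathcal D_N$ until $\lambda_M\le T$, and return $\hat x=y-r_M$.

*Theorem 3:* Suppose that $\mathrm{TV}(x)\le V$, where $\sigma/\sqrt N\le V\le\sigma N$. Set

$$B=\big\lceil(NV^2/\sigma^2)^{1/3}\big\rceil,\qquad T=C_0\,\sigma\sqrt{(\log N)/B},$$

where $C_0$ is a sufficiently large absolute constant. With probability at least $1-2/N$,

$$\frac1N\|\hat x-x\|^2\le C\Big(\frac{\sigma^2V}N\Big)^{2/3}\log^5N.$$

*Proof:* See Appendix C. ∎

For fixed $V$ and $\sigma$, the minimax rate is $N^{-2/3}$, while linear estimators achieve only $N^{-1/2}$ [18]. Plain pursuit thus comes within logarithmic factors of total variation penalization [15]. In this regime, its threshold is far below the universal threshold used in [1].

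### B. Boosting

Sort $N$ observations by a scalar covariate with distinct values. The least-squares stump with split $k$, fitted to a residual $r$ of zero mean, is $\langle r,f_k\rangle f_k$. Least-squares boosting [10], [19], started from the mean, is therefore matching pursuit with $\mathcal D_N$.

On the full grid $\{0,\dots,n-1\}^d$, centered stumps in different coordinates are orthogonal. Their dictionary is isometric to $\mathcal D_n$ with $d$ blocks. Thus (9) applies to any response and any additive competitor $g=g_1+\dots+g_d$. After $m$ rounds, the mean-square error of boosting exceeds that of $g$ by at most

$$C\Big(\sum_{j=1}^d\mathrm{TV}(g_j)\Big)^2\frac{\log^8(m+2)}m.$$

The constant is independent of $d$ and $n$, and Proposition 1 shows that the power of $m$ is sharp.

## V. CONCLUSIONS

With Haar footprints, plain matching pursuit needs neither separation nor orthogonalization. At fixed depth, it nearly solves basis pursuit and has worst-case exponent $1/2$. With all depths, it attains every polynomial rate of free-knot approximation.

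The constants in the proofs are large, and we do not know whether the logarithms in Theorem 1 are necessary. Footprints of higher degree are not covered. For piecewise linear signals, the best split can fall away from every discontinuity [20], so Lemma 1 has no direct analog.

## APPENDIX A: PROOF OF THEOREM 1

### A. Clipping the Residual

Given an integer $B\ge1$, divide each zone $A$ into $\min(B,|A|)$ intervals, called *cells*, whose lengths differ by at most one. For an atom $f$, the projection $\Pi_Qf$ is nonzero for at most one cell $Q$, and that cell lies in the zone $c(f)$. From (3) and (5),

$$\|\Pi_Qf\|^2\le\frac CB,\qquad \|r\mathbf 1_A\|^2\le\sum_{Q\subseteq A}\|\Pi_Qr\|^2+CB^2\lambda(r)^2. \tag{12}$$

For $\mu>0$, let $z_{Q,\mu}(r)$ be the point nearest to $r$ in the polytope

$$Z_{Q,\mu}=\{z:\ \Pi_Qz=z,\ \lambda(z)\le\mu\}.$$

This is the residual of a taut string pinned at both ends of $Q$. Part (b) below says that a greedy step barely increases its energy, for all $\mu$ simultaneously.

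*Lemma 3:*

(a) If $\mu\ge2\lambda(r)$, then $z_{Q,\mu}(r)=\Pi_Qr$.

(b) $\|z_{Q,\mu}(r_{m+1})\|^2\le\|z_{Q,\mu}(r_m)\|^2+\lambda_m^2\|\Pi_Q\phi_m\|^2$.

(c) If $r=v+\sum_kh_kf_k$, then for every $\mu_0>0$,

$$\int_{\mu_0}^\infty\frac{\|z_{Q,\mu}(r)\|^2-\|\Pi_Qv\|^2}{\mu^2}\,d\mu\le2\sum_{k\text{ inside }Q}|h_k|.$$

*Proof:* Part (a) follows from Lemma 1(a).

For (b), let $z(t)=z_{Q,\mu}(r_m-t\phi_m)$. This path is continuous and piecewise affine. On each piece, it is the projection onto the affine hull of a face, defined by equations $\langle z,f_k\rangle=\pm\mu$ for $k$ in some set $S$. The directions of this face are the signals with zero mean on each interval $Q'$ into which $S$ cuts $Q$. The projection onto them is $\Pi=\sum_{Q'}\Pi_{Q'}$. By (1), $\langle\Pi r_m,\phi_m\rangle\ge0$. Hence

$$\frac d{dt}\|z(t)\|^2=-2\langle\Pi(r_m-t\phi_m),\phi_m\rangle\le2t\|\Pi_Q\phi_m\|^2.$$

Integrating over $[0,\lambda_m]$ proves (b).

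For (c), put $P(\mu)=\max_{\zeta\in Z_{Q,1}}(2\langle r,\zeta\rangle-\mu\|\zeta\|^2)$. The unique maximizer is $z_{Q,\mu}(r)/\mu$. Thus $P'(\mu)=-\|z_{Q,\mu}(r)\|^2/\mu^2$, and $P(\mu)\to0$ as $\mu\to\infty$. The claim follows from

$$P(\mu_0)\le\frac{\|\Pi_Qv\|^2}{\mu_0}+2\sum_{k\text{ inside }Q}|h_k|.\qquad∎$$

### B. Growth of the Coefficients

The theorem is immediate for $g=0$, so assume $g\ne0$. Fix $p\in\mathbb Z$ and use the weights $\omega_i=\gamma^{|i-p|}$. Define

$$U=\sum_k\sqrt{\omega(f_k)}\,|g_k|,\qquad W_m=U+\sum_{j<m}\omega(\phi_j)\lambda_j,$$

$$a_m=\|r_m\|_\omega^2-\|x-g\|_\omega^2,\qquad h_m=r_m-(x-g).$$

By (6), $\|g\|_\omega^2\le(1+\varepsilon)U^2$. The absolute footprint coefficients of $h_m$, weighted by $\omega$, sum to at most $W_m$. Lemma 2 therefore gives

$$a_m+\|h_m\|_\omega^2=2\langle r_m,h_m\rangle_\omega\le3\lambda_mW_m, \tag{13}$$

$$\Delta_m:=a_m-a_{m+1}\ge\kappa\lambda_m(W_{m+1}-W_m)\ge0. \tag{14}$$

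*Lemma 4:* If $a_{m_*}>TU$, then $W_{m_*}\le CU\log^4(2+U/T)$.

*Proof:* Throughout, $m\le m_*$, so $a_m>0$ and $\lambda_m>0$.

*1) Large Initial Excess:* By (13),

$$\begin{aligned}a_0&=2\langle r_m-h_m,g\rangle_\omega+\|g\|_\omega^2\\&\le3\lambda_mU+\tfrac1{24}\|h_m\|_\omega^2+25\|g\|_\omega^2\\&\le\lambda_m(3U+W_m/8)+26U^2.\end{aligned}$$

If $a_0\ge52U^2$, then $a_0/\lambda_m\le6U+W_{m_*}/4$. Dividing (14) by $\lambda_m$ and summing gives $\kappa(W_{m_*}-U)\le6U+W_{m_*}/4$, so $W_{m_*}\le10U$. We may thus assume $a_0<52U^2$.

*2) Comparison With an Earlier Residual:* Fix $l\le m_*$ and $B$. Let $\omega_Q$ be the weight of the zone containing $Q$, and put

$$e(\mu)=\sum_Q\omega_Q\|z_{Q,\mu}(r_l)\|^2-\|x-g\|_\omega^2.$$

Lemma 3(c), applied to $r_l=(x-g)+h_l$, gives

$$\int_{\mu_0}^\infty e(\mu)\,\mu^{-2}\,d\mu\le2W_l\qquad\text{for all }\mu_0>0. \tag{15}$$

We have $\sum_i\omega_i\le C$ and $\sum_{l\le j<m}\omega(\phi_j)\lambda_j^2\le a_l/\kappa$. Combining (12) with Lemma 3(a) and (b), we find an absolute $C_1\ge1$ such that

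$$a_m\le e(\mu)+C_1a_l/B+C_1B^2\lambda_m^2\qquad(m\ge l,\ \mu\ge2\lambda_m). \tag{16}$$

*3) Division Into Stages:* Set

$$c=\frac{\varepsilon^{3/2}}{2\sqrt{C_1}},\qquad C_2=\frac{2C_1}{c\,\varepsilon},\qquad \beta_j=C_2^{-2}\,2^{-(3/2)^j}.$$

Then $\beta_{j+1}=C_2\beta_j^{3/2}$. Let $l_j$ be the first $m\le m_*$ with $a_m\le\beta_jU^2$, or $m_*$ if there is none.

For $m<l_0$, (13) and (14) give $W_{m+1}/W_m\le1+4\Delta_m/(\beta_0U^2)$. These $\Delta_m$ sum to less than $52U^2$, so $W_{l_0}\le CU$. We claim that

$$W_{l_{j+1}}\le(3/2)^4\,W_{l_j}. \tag{17}$$

Assume $l=l_j<l_{j+1}$, and take $B=\lfloor c\beta_j^{-1/2}\rfloor\ge1$. For $l\le m<l_{j+1}$,

$$C_1a_l/B\le\varepsilon\beta_{j+1}U^2\le\varepsilon a_m.$$

Call such a step *fast* if $C_1B^2\lambda_m^2\ge\varepsilon a_m$, and *slow* otherwise. For the fast steps,

$$\sum_{\rm fast}\frac{\Delta_m}{\lambda_m}\le B\sqrt{\frac{C_1}\varepsilon}\sum_{\rm fast}\frac{\Delta_m}{\sqrt{a_m}}\le2B\sqrt{\frac{C_1a_l}\varepsilon}\le\varepsilon U.$$

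For a slow step, (16) gives $(1-2\varepsilon)a_m\le e(\mu)$ whenever $\mu\ge2\lambda_m$. If there are slow steps, let $\mu_0$ be the least of their values $2\lambda_m$. For $\mu\ge\mu_0$, the sum of $\Delta_m$ over slow steps with $2\lambda_m\le\mu$ is at most the value of $a_m$ at the first of them. It is therefore at most $e(\mu)/(1-2\varepsilon)$. Writing $1/\lambda_m=2\int_{2\lambda_m}^\infty\mu^{-2}d\mu$ and using (15), we get

$$\sum_{\rm slow}\frac{\Delta_m}{\lambda_m}\le\frac2{1-2\varepsilon}\int_{\mu_0}^\infty\frac{e(\mu)}{\mu^2}\,d\mu\le\frac{4W_l}{1-2\varepsilon}.$$

By (14), the growth factor over the stage is at most

$$1+\frac1\kappa\Big(\frac4{1-2\varepsilon}+\varepsilon\Big)<5.03<(3/2)^4,$$

which proves (17).

Finally, $l_j=m_*$ as soon as $\beta_j\le T/U$. This holds for some $j$ with $(3/2)^j\le C\log(2+U/T)$. Iterating (17) proves the lemma. ∎

### C. Completion of the Proof

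By (14), $J_m=a_m+TW_m/2$ is nonincreasing for $m\le M$. We show that

$$J_M\le CTU\log^4(2+U/T). \tag{18}$$

This is clear if $a_0\le TU$. Otherwise, let $m_*\le M$ be the last index with $a_{m_*}>TU$. By Lemma 4, it suffices to show $J_M\le4TW_{m_*}$.

If $m_*=M$, this follows from (13). If $m_*<M$, put $b=W_{m_*+1}-W_{m_*}$. By (13) and (14),

$$a_{m_*+1}\le\min\big\{TU,\ \lambda_{m_*}(3W_{m_*}-\kappa b)\big\}.$$

When $\kappa b\le3W_{m_*}$, use the first bound. Otherwise, use the second, which is then at most $T(3W_{m_*}-\kappa b)$. In either case $J_{m_*+1}\le4TW_{m_*}$, proving (18).

Now sum (18) over $p\in\mathbb Z$. The sum $\sum_p\gamma^{|i-p|}$ is the same for every zone $i$. Also, $U\le\|g\|_{\mathcal A}$ for each $p$, and $\sum_pU\le C\|g\|_{\mathcal A}$. This gives (8).

For (9), write $G=\|g\|_{\mathcal A}$ and $b_j=\|r_j\|^2-\|x-g\|^2$. Apply (8) with $T=\max(\lambda_j,G/m)$, for which $M\le j$. We obtain

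$$b_j\le H\max(\lambda_j,G/m),\qquad H=CG\log^4(m+2).$$

If $b_m\le HG/m$, we are done. Otherwise, $0<b_j\le H\lambda_j$ for all $j\le m$. Since $b_{j+1}=b_j-\lambda_j^2$, it follows that $1/b_{j+1}\ge1/b_j+H^{-2}$ for $j<m$. Hence $b_m\le H^2/m$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Let $u$ be a best approximation of $x$ with at most $K$ pieces, and put $E=E_K(x)$. It is an orthogonal projection of $x$, so it has zero mean and $\|u\|\le\|x\|$. We may assume $u\ne0$.

Let $\mathcal T$ be the tree of dyadic intervals on which $u$ is not constant. It is the union of the cones of influence of the discontinuities, and it has fewer than $K$ leaves. In this appendix, a *cell* is a maximal dyadic interval on which $u$ is constant. Every node outside $\mathcal T$ lies in exactly one cell. We show that most of the residual energy stays on $O(R^2K)$ nodes.

### A. Energy Far From the Large Coefficients

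The normalized indicator of an interval of length $\ell$ has at most two nonzero Haar coefficients per scale. They are bounded by $\min(\sqrt{\ell/|I|},\sqrt{|I|/\ell})$. For $p=1/R$, the sum of the $p$th powers of their magnitudes is at most $4/(1-2^{-p/2})\le16R$. Summing over the pieces of $u$ and using Hölder's inequality gives

$$\sum_I|\langle u,\psi_I\rangle|^p\le16R\,K^{1-p/2}\|u\|^p.$$

The $i$th largest coefficient is therefore at most $(16RK/i)^R\|u\|/\sqrt K$.

Let $\Lambda\subseteq\mathcal T$ index the $32RK$ largest nonzero coefficients, or all of them if there are fewer. Summing the last bound shows that the remaining coefficients have energy at most $32\cdot4^{-R}\|u\|^2$.

Choose an integer $L\le CR$ with $\gamma^L\le2^{-R}$, and use the weights

$$\omega_I=\gamma^{\max(L-\mathrm{dist}(I,\Lambda),\,0)}.$$

By (7), the energy of $r_m$ on nodes at distance at least $L$ from $\Lambda$ is at most

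$$\|r_m\|_\omega^2\le\|x\|_\omega^2\le2\|u\|_\omega^2+2E^2\le C2^{-R}\|x\|^2+2E^2. \tag{19}$$

Call the other nodes *near*. Split $\mathcal T$ into fewer than $K$ disjoint descending paths. Mark the nodes of $\Lambda$, the top of each path, and the parent of each top. A near node of $\mathcal T$ is at distance less than $L$ from a marked node on its own path. Thus $\mathcal T$ has at most $2L(|\Lambda|+2K)$ near nodes.

Choose an absolute integer $C_3$ such that this number plus $K$ is at most $n_1=C_3R^2K$. We consider the first $m_0=Rn_1$ steps.

### B. Energy Outside the Cones of Influence

A step with atom $\pm f_{I,k}$ *visits* a cell $Q$ if $Q\subsetneq I$ and $k$ is inside $Q$. Each step visits at most one cell. Call a cell *heavy* if it receives more than $q=2^LC_3R^3$ visits, and *light* otherwise.

There are at most $m_0/q=2^{-L}K$ heavy cells, and each contains fewer than $2^L$ near nodes. Hence $\mathcal T$ and the heavy cells together contain at most $n_1$ near nodes.

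Fix a light cell $Q$. Put $X_m=\|\Pi_Qr_m\|^2$, and let $G_Q$ be the sum of $\lambda_m^2$ over its visits. Other steps cannot increase $X_m$, because for them $\Pi_Q\phi_m$ is either zero or $\phi_m$.

At a visit, put $\rho=\|\Pi_Q\phi_m\|^2$. By (1) and the Cauchy–Schwarz inequality,

$$X_{m+1}\le X_m+\lambda_m^2\rho,\qquad \lambda_m^2\rho^3\le23^2X_m.$$

If $G_Q>0$, it follows that

$$X_{m+1}/G_Q\le\theta(X_m/G_Q),\qquad\theta(t)=t+9t^{1/3}.$$

The function $\theta$ is continuous and increasing, with $\theta(0)=0$ and $\theta(t)\ge t$. Choose $\eta>0$, depending only on $R$, so that its $q$th iterate at $\eta$ is at most $2^{-R}$.

If $X_0\le\eta G_Q$, then $X_m\le2^{-R}G_Q$ for all $m\le m_0$. Otherwise, $X_m\le X_0+G_Q\le(1+1/\eta)X_0$. These conclusions also hold when $G_Q=0$.

The numbers $G_Q$ sum to at most $\|x\|^2$. Since $\Pi_Qu=0$, the numbers $X_0$ sum to at most $E^2$. Therefore

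$$\sum_{Q\text{ light}}\|\Pi_Qr_m\|^2\le2^{-R}\|x\|^2+(1+1/\eta)E^2,\qquad m\le m_0. \tag{20}$$

### C. Completion of the Proof

The estimates (19) and (20) cover all but $n_1$ Haar coefficients, and each of those has magnitude at most $\lambda_m$. Thus, for $m\le m_0$,

$$\|r_m\|^2\le n_1\lambda_m^2+S,\qquad S=C2^{-R}\|x\|^2+C_RE^2.$$

It follows that $\|r_{m+1}\|^2-S\le(1-1/n_1)(\|r_m\|^2-S)$. Hence $\|r_{m_0}\|^2\le S+e^{-R}\|x\|^2$, which proves (10).

For (11), suppose $E_K(x)\le AK^{-s}$ for all $K$. Each step adds at most three discontinuities, so $E_{4m}(r_m)\le E_m(x)$. Apply (10) to the signal $r_m$. With $t=\lceil1+4CR^3\rceil$,

$$\|r_{tm}\|^2\le C2^{-R}\|r_m\|^2+C_RA^2m^{-2s}.$$

Choose $R$, depending only on $s$, so that $C2^{-R}t^{2s}\le1/2$. Then $v_j=t^{2sj}\|r_{t^j}\|^2$ satisfies

$$v_{j+1}\le v_j/2+C_Rt^{2s}A^2,\qquad v_0\le\|x\|^2=E_1(x)^2\le A^2.$$

So $v_j\le C(s)^2A^2$ for a suitable $C(s)$. Monotonicity of $\|r_m\|$ gives (11). ∎

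## APPENDIX C: PROOF OF THEOREM 3

Use the cells of Appendix A with the stated $B$, and put $\Pi=\sum_Q\Pi_Q$. There are at most $CB\log N$ cells. By (12), each $\langle\Pi\xi,f_k\rangle$ has variance at most $C\sigma^2/B$. Gaussian and chi-square tail bounds show that, with probability at least $1-2/N$,

$$\lambda(\Pi\xi)\le T/4,\qquad\|\xi-\Pi\xi\|^2\le C\sigma^2B\log N.$$

Let $g$ be $x$ minus its mean. Put $\delta=\hat x-x$ and $A=\sum_{m<M}\lambda_m$, and let $\Psi$ be the last term of (8). Applying (8) to the centered observation gives

$$\|\delta\|^2\le2\langle\xi,\delta\rangle-TA/2+\Psi.$$

Up to a constant signal, $\delta$ equals $\sum_{m<M}\lambda_m\phi_m-g$. On the event above,

$$2\langle\xi,\delta\rangle\le\frac T2\big(A+\|g\|_{\mathcal A}\big)+2\|\xi-\Pi\xi\|^2+\frac12\|\delta\|^2.$$

Consequently,

$$\|\delta\|^2\le C\sigma^2B\log N+T\|g\|_{\mathcal A}+2\Psi.$$

Now $\|g\|_{\mathcal A}\le\sqrt N\,V\le\sigma B^{3/2}$ and $B\le N$, so the right side is at most $C\sigma^2B\log^5N$. Dividing by $N$ and using $B\le2(NV^2/\sigma^2)^{1/3}$ completes the proof. ∎

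## REFERENCES

[1] P. L. Dragotti and M. Vetterli, "Wavelet footprints: Theory, algorithms, and applications," *IEEE Trans. Signal Processing*, vol. 51, 2003.

[2] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Processing*, vol. 41, 1993.

[3] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, 1996.

[4] A. V. Sil'nichenko, "Rate of convergence of greedy algorithms," *Math. Notes*, vol. 76, 2004.

[5] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679.

[6] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, 2008.

[7] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

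[8] E. Livshitz, "On greedy algorithms with bounded cumulative coherence," arXiv preprint, 2009.

[9] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, 1998.

[10] J. H. Friedman, "Greedy function approximation: A gradient boosting machine," *Ann. Statist.*, vol. 29, 2001.

[11] E. S. Venkatraman, "Consistency results in multiple change-point problems," Ph.D. dissertation, Stanford Univ., 1992.

[12] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[13] C. Elvira, R. Gribonval, C. Soussen, and C. Herzet, "When does OMP achieve exact recovery with continuous dictionaries?," *Appl. Comput. Harmon. Anal.*, vol. 51, 2021.

[14] T. Hastie, J. Taylor, R. Tibshirani, and G. Walther, "Forward stagewise regression and the monotone lasso," *Electron. J. Statist.*, vol. 1, 2007.

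[15] E. Mammen and S. van de Geer, "Locally adaptive regression splines," *Ann. Statist.*, vol. 25, 1997.

[16] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton Univ. Press, 1982.

[17] R. A. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, 1998.

[18] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, 1998.

[19] P. Bühlmann, "Boosting for high-dimensional linear models," *Ann. Statist.*, vol. 34, 2006.

[20] R. Baranowski, Y. Chen, and P. Fryzlewicz, "Narrowest-over-threshold detection of multiple change points and change-point-like features," *J. R. Statist. Soc. B*, vol. 81, 2019.
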